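# Product Unit Networks with Signed Inputs: Superquadratic VC Dimension at Constant Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known bounds on the VC dimension of product unit networks forbid non-integer exponents on negative inputs, although the original model of Durbin and Rumelhart allows them. We remove this restriction and obtain tight bounds. With powers taken as complex principal values, networks of product units with two hidden layers and $W$ weights can have VC dimension $\Omega(W^2\log W)$, and no network of product units, of any depth, exceeds this order. A single unit with $n$ inputs has VC dimension $\frac n2\log_2 n+n\log_2\log_2 n+O(n)$. The same formula gives its storage capacity for random Boolean patterns, for which experiments had suggested $3n$. We also determine the order of the VC dimension for one hidden layer on Boolean inputs, and the order of the number of weights needed to compute an arbitrary Boolean function.

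## 1 Introduction

A product unit raises each input to an adjustable real power and multiplies the results. Durbin and Rumelhart [6] proposed these units as a more powerful alternative to summing units. They encoded Boolean inputs as $\pm1$, evaluated the powers in the complex plane, and kept the real part. In their experiments a unit with $n$ inputs stored about $3n$ random patterns (see also [13]), compared with $2n$ for a threshold unit [5].

The theory has been developed for a restricted model, in which a negative input may only carry an integer exponent. For this model Schmitt [21, 22] constructed networks with two hidden layers, $W$ weights and $k$ nodes whose Vapnik-Chervonenkis (VC) dimension is $\Omega(W\log k)$. He contrasted this with a linear bound for one unit, and asked for the VC dimension of one hidden layer and for tight upper bounds in general. The method of Koiran and Sontag [12] gives $\Omega(W^2)$ at unbounded depth, and that of Karpinski and Macintyre [11] gives the upper bound $O(W^2k^2)$. For comparison, piecewise polynomial networks have VC dimension $O(W\log W)$ at constant depth [3], which threshold networks attain [17], and $O(W^2)$ at any depth [2, 9].

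We study the units without the restriction on exponents. Let
$$\mu(n)=\tfrac n2\log n+n\log\log n ,$$
where $\log$ denotes the logarithm to base 2. We prove the following.

- The largest VC dimension of a network of product units with $W$ weights is $\Theta(W^2\log W)$. Two hidden layers attain this order, and further layers do not raise it.
- A single unit has VC dimension $\mu(n)+O(n)$. Its storage capacity for random patterns is also $\mu(n)+O(n)$. Superlinear VC dimension therefore needs no cooperation between units.
- One hidden layer of $k\le 2^{n/2}$ units has VC dimension $\Theta(nk\log n)$ on Boolean inputs.
- The hardest Boolean functions of $n$ variables need $\Theta(\sqrt{2^n/n})$ weights.

All of these results use negative inputs. They do not settle Schmitt's questions for the restricted model.

Several ingredients have earlier sources. The leading term of $\mu(n)$ also occurs in coin weighing, as the size of the largest subset of $\{0,1\}^n$ with distinct subset sums [14, 15]. Such sets are connected with interpolation by characters through the theory of Sidon sets [18]. Our passage from most dichotomies to all dichotomies uses a squaring argument from covering problems [4, 19]. Storing many bits in one frequency is the familiar reason why a sine unit on the real line has infinite VC dimension [1]. Upper bounds for two-layer sine networks on bounded integer inputs are given by Huang and Li [10]. Our upper bound counts cells of a toric arrangement (see [7]) by the height of a rational subspace [20]. Its key step is that each unit increases this height only slightly, however large its exponents are.

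## 2 Product Units with Signed Inputs

Every complex number $z\ne0$ can be written uniquely as $|z|e^{i\pi\varphi}$ with $\varphi\in(-1,1]$. We call $\varphi$ the *phase* of $z$. For real $w$ we use the principal value $z^w=|z|^we^{i\pi w\varphi}$. A *product unit* with real weights $w_1,\dots,w_p$ computes
$$z_1^{w_1}\cdots z_p^{w_p}.$$
If its inputs have phases $\varphi_1,\dots,\varphi_p$, then its output has phase $\sum_j w_j\varphi_j$, reduced modulo 2 into $(-1,1]$.

A *product network* is a feedforward network with nonzero real inputs and one output node, in which every non-input node is a product unit with at least one predecessor. Its *depth* is the length of a longest path. It gives an input the label 1 if the real part of its output is nonnegative, and the label 0 otherwise. We also consider linear output units, which read the real parts of their inputs.

For one layer of product units this is the model of [6]. When a product unit feeds another one, it passes on its complex value. Theorems 1 and 11 depend on this convention.

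We identify $b\in\{0,1\}^n$ with the input vector $((-1)^{b_1},\dots,(-1)^{b_n})$, whose phases are the bits of $b$. On this input a single unit has real part $\cos(\pi\,w\cdot b)$.

A network *shatters* a set if each of its dichotomies is induced by some choice of weights. The *VC dimension* is the largest size of a shattered set. The *pseudo dimension* of a class of real functions is defined in the same way, except that each point has its own fixed threshold [1].

## 3 Superquadratic Lower Bound at Constant Depth

We begin with the construction. Each of its adjustable weights stores about $\frac n2\log n$ labels.

**Theorem 1.** *There is a constant $C$ such that the following holds for all sufficiently large $n$ and all $k\ge1$. There is a product network with $n+k$ input nodes, two hidden layers and $n+7k$ weights whose VC dimension is at least $k(\mu(n)-Cn)$.*

The main work is an interpolation result for one unit. Let $\|t\|$ be the distance from $t$ to the nearest integer, and let $\mathbb T=\mathbb R/\mathbb Z$. Fix $0<\alpha\le1/2$ and patterns $b_1,\dots,b_m\in\{0,1\}^n$. We say that $\theta\in\mathbb T^n$ *realizes* $s\in\{0,1\}^m$ if
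$$\|\theta\cdot b_j-s_j/2\|<\alpha/2\qquad(j=1,\dots,m).$$
The patterns are *$\alpha$-shattered* if every $s$ is realized. If $\theta$ realizes $s$, then the unit with weights $w=2\theta$ satisfies
$$(-1)^{s_j}\cos(\pi\,w\cdot b_j)>\cos(\pi\alpha)\ge0 . \tag{1}$$

**Lemma 2.** *For every $\alpha\in(0,1/2]$ there is a constant $C_\alpha$ such that*
$$m=\left\lfloor\frac{\mu(n)-C_\alpha n}{\log(1/\alpha)}\right\rfloor$$
*independent uniformly random patterns from $\{0,1\}^n$ are $\alpha$-shattered with probability tending to 1 as $n\to\infty$.*

*Proof.* Throughout, $n$ is large and implied constants may depend on $\alpha$. Split the coordinates into three blocks of sizes $d$, $L=\lceil2\log m\rceil$ and $R=\lceil\log m\rceil$. Thus $d=n-O(\log n)$. We first use only the first two blocks.

**Claim 3.** *For each fixed $s\in\{0,1\}^m$, with probability $1-O(1/m)$ some $\theta$ that vanishes on the third block realizes $s$.*

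Let $a_j\in\{0,1\}^d$ be the first block of $b_j$. On the second block, give $\theta$ the values $2^{-1},\dots,2^{-L}$. Let $t_j\in\mathbb T$ be the contribution of this block to $\theta\cdot b_j$, minus $s_j/2$. The $t_j$ are uniform on the grid $2^{-L}\mathbb Z/\mathbb Z$, and all the $a_j$ and $t_j$ are independent. Let $Z$ be the measure of
$$\{\theta\in\mathbb T^d:\ \|\theta\cdot a_j+t_j\|<\alpha/2\ \text{ for all }j\}.$$
Since $\Pr(Z>0)\ge(\mathbf EZ)^2/\mathbf EZ^2$, it suffices to compare the first two moments.

The probability that $t_j$ lies in a given arc differs from the length of the arc by at most $m^{-2}$. Two open arcs of length $\alpha$ whose centers differ by $t$ meet in an arc of length $g(t)=\alpha-\min(\alpha,\|t\|)$. Put $p(\delta)=\mathbf E\,g(\delta\cdot a)$, where $a$ is uniform on $\{0,1\}^d$. Then
$$\mathbf EZ\ge(\alpha-m^{-2})^m=\alpha^m(1-O(1/m)),\qquad
\mathbf EZ^2\le\int_{\mathbb T^d}\bigl(p(\delta)+m^{-2}\bigr)^m\,d\delta . \tag{2}$$

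Write $|\delta|^2=\sum_i\|\delta_i\|^2$. The Fourier coefficients of $g$ are $\hat g(0)=\alpha^2$ and $\hat g(h)=\sin^2(\pi\alpha h)/(\pi h)^2$ for $h\neq0$. They are nonnegative and sum to $\alpha$. Moreover,
$$|\mathbf E\,e^{2\pi ih\delta\cdot a}|=\prod_{l=1}^d|\cos(\pi h\delta_l)|\le e^{-4|h\delta|^2}.$$
Hence
$$p(\delta)\le\alpha^2+\sum_{h\ne0}\hat g(h)\,e^{-4|h\delta|^2}. \tag{3}$$
The unit ball of $\mathbb R^d$ has volume $v_d\le(5/\sqrt d)^d$. We split the integral in (2) into three regions.

*Region 1: $|h\delta|^2\ge\ln m$ for all $1\le h\le m^2$.* Here (3) gives
$$p(\delta)\le\alpha^2+\alpha m^{-4}+\frac{2}{\pi^2m^2}\le\alpha^2+m^{-2}.$$
This region contributes at most $\alpha^{2m}(1+O(1/m))$.

*Region 2: $|\delta|\le\alpha/4$.* Represent $\delta$ in $[-1/2,1/2]^d$. Let $\bar a$ be the complement of $a$, and put $S=\delta\cdot a-\delta\cdot\bar a$. This is a sum of the $\delta_l$ with independent random signs, so $\mathbf ES^2=|\delta|^2$ and $\mathbf ES^4\le3|\delta|^4$.

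The Paley-Zygmund inequality gives $|S|\ge|\delta|/2$ with probability at least $3/16$. Chebyshev's inequality gives $|S|>4|\delta|$ with probability at most $1/16$. As $4|\delta|\le1/2$, we have $\|S\|\ge|\delta|/2$ with probability at least $1/8$. The function $\min(\alpha,\|\cdot\|)$ is even and subadditive, so
$$\alpha-p(\delta)\ge\tfrac12\,\mathbf E\min(\alpha,\|S\|)\ge|\delta|/32\ge\alpha|\delta|/16 .$$
The contribution of this region is therefore at most
$$2\alpha^m\int_{\mathbb R^d}e^{-m|\delta|/16}\,d\delta
=2\alpha^m\,d!\,v_d\,(16/m)^d\le2\alpha^m\bigl(80\sqrt d/m\bigr)^d ,$$
where $|\delta|$ in the integral is the Euclidean norm. For large $n$ we have $m\ge n\log n/(4\log(1/\alpha))$, and hence
$$d\log\frac{m}{80\sqrt d}\ \ge\ \mu(n)-n\log\bigl(320\log(1/\alpha)\bigr)-O(\log^2n).$$
Also $\alpha^{-m}\le2^{\mu(n)-C_\alpha n}$. With $C_\alpha=\log(320\log(1/\alpha))+2$, the contribution is at most $\alpha^{2m}2^{-n}$.

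*Region 3: all other $\delta$.* Multiplication by a nonzero integer preserves the measure on $\mathbb T^d$. The complement of Region 1 therefore has measure at most $m^2(25\ln m/d)^{d/2}$. Since $|\delta|>\alpha/4$, the terms $h=\pm1$ in (3) show that $p(\delta)\le\alpha(1-\kappa)$ for some $\kappa>0$ depending only on $\alpha$. The contribution of this region, divided by $\alpha^{2m}$, is at most
$$2\alpha^{-m}e^{-\kappa m}m^2(25\ln m/d)^{d/2}\le\exp\bigl(O(n\log\log n)-\kappa m\bigr)\le2^{-n},$$
because $m=\Theta(n\log n)$.

Adding the three contributions gives $\mathbf EZ^2\le\alpha^{2m}(1+O(1/m))$. This proves Claim 3.

We now use the third block to realize the remaining vectors. Let $U_0\subseteq\mathbb F_2^m$ be the set of vectors that the first two blocks do not realize. By Claim 3 and Markov's inequality, its density $\eta_0$ is at most $m^{-1/2}$ with probability $1-O(m^{-1/2})$.

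The third block consists of independent uniform columns $u_1,\dots,u_R\in\mathbb F_2^m$. Changing the coordinate of $\theta$ that belongs to $u_i$ from $0$ to $1/2$ adds $u_i$ to the realized vector. Thus every vector outside
$$U_i=U_{i-1}\cap(U_{i-1}+u_i)$$
is realized once the first $i$ of these columns are available. Conditioned on $U_{i-1}$, the density $\eta_i$ of $U_i$ has expectation $\eta_{i-1}^2$.

Put $\lambda=m^{1/4}$. By Markov's inequality, with probability at least $1-R/\lambda$ we have $\lambda\eta_i\le(\lambda\eta_{i-1})^2$ for every $i$. If also $\eta_0\le m^{-1/2}$, then $\lambda\eta_0\le1/2$, and so $\eta_R<2^{-2^R}\le2^{-m}$. Hence $U_R$ is empty. □

*Proof (Theorem 1).* By Lemma 2 with $\alpha=1/2$, a single unit shatters a set $B\subseteq\{0,1\}^n$ of size at least $\mu(n)-Cn$, with the strict inequalities (1).

Fix positive numbers $\omega_1,\dots,\omega_n$ with sum less than 1 such that $1,\omega_1,\dots,\omega_n$ are linearly independent over $\mathbb Q$. The network has inputs $x_1,\dots,x_n,t_1,\dots,t_k$. Its first hidden layer, second hidden layer and output node compute
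$$y=\prod_{j=1}^nx_j^{\omega_j},\qquad z_i^{\pm}=y^{v_i}\,t_i^{\pm1/2}\quad(i=1,\dots,k),\qquad
o=\prod_{i=1}^k(z_i^+)^{1/2}(z_i^-)^{-1/2}\,t_i^{-1/2}.$$
This uses $n+4k+3k$ weights.

For $b\in B$ and $1\le i\le k$, consider the input with $x_j=(-1)^{b_j}$, $t_i=-1$, and $t_l=1$ for $l\ne i$. All nodes have values of modulus 1, and $y$ has phase $\omega\cdot b$. For $l\ne i$ we have $z_l^+=z_l^-$, so the $l$-th factor of $o$ equals 1.

Let $\psi\in(-1,1]$ be congruent to $v_i\,\omega\cdot b$ modulo 2. The phase of $z_i^+$ minus the phase of $z_i^-$ equals $1$ if $|\psi|<1/2$, and $-1$ if $|\psi|>1/2$. Therefore
$$o=\begin{cases}\ \ \,1&\text{if }\cos(\pi v_i\,\omega\cdot b)>0,\\-1&\text{if }\cos(\pi v_i\,\omega\cdot b)<0.\end{cases}\tag{4}$$

Now take any dichotomy of these $k|B|$ inputs. For each $i$, choose a weight vector $w^{(i)}$ for which a single unit induces, with strict inequalities, the dichotomy of $B$ prescribed at index $i$. By Kronecker's theorem, the integer multiples of $\omega$ are dense in $(\mathbb R/2\mathbb Z)^n$. We can thus choose an integer $v_i$ with $v_i\omega$ so close to $w^{(i)}$ modulo 2 that all signs on $B$ are preserved. By (4), the network induces the given dichotomy. □

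Taking $n=\lfloor W/2\rfloor$ and $k=\lfloor W/14\rfloor$ gives the superquadratic bound.

**Corollary 4.** *There are product networks with two hidden layers and at most $W$ weights whose VC dimension is at least $(1/56-o(1))\,W^2\log W$.*

The same order is attained with a linear output unit. On the inputs used above, $\sum_l\bigl(\operatorname{Re}y^{v_l}-\operatorname{Re}(y^{v_l}t_l)\bigr)$ equals $2\cos(\pi v_i\,\omega\cdot b)$. In this variant only the unit $y$ has non-integer exponents, so the choice of branch in the second layer plays no role.

## 4 Matching Upper Bound for Arbitrary Depth

One might expect further layers to repeat the gain of Theorem 1. The next result shows that they cannot.

**Theorem 5.** *Fix $m$ points in $(\mathbb R\setminus\{0\})^n$.*

*(a) If $m\ge n$, a single product unit induces at most $(4m/\sqrt n)^n$ dichotomies on them.*

*(b) All product networks with $k$ units, of any depth and wiring, together induce at most $(4m)^{k(n+k)}$ dichotomies on them.*

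Call a subspace $V\subseteq\mathbb R^m$ *rational* if it is spanned by integer vectors. Its *height* $H(V)$ is the volume of a fundamental domain of the lattice $V\cap\mathbb Z^m$ in $V$, with $H(\{0\})=1$. The height is at most the volume of the parallelepiped spanned by any basis of $V$ that consists of integer vectors. Floors of vectors are taken coordinatewise.

**Lemma 6.** *Let $V\subseteq\mathbb R^m$ be rational of dimension $r$, and let $s\in\mathbb R^m$. The vectors $\lfloor v+s\rfloor$ with $v\in V$ fall into at most $H(V)\binom mr^{1/2}$ classes modulo $\Gamma=V\cap\mathbb Z^m$.*

*Proof.* The case $r=0$ is trivial. Otherwise, there are finitely many classes because $V/\Gamma$ is compact. Choose one point $v$ for each class. If every coordinate of $s$ is increased slightly, the chosen points keep their floors and avoid all hyperplanes
$$\{v\in V:\ v_i+s_i=z\},\qquad 1\le i\le m,\ z\in\mathbb Z .$$
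We choose the increase generically, so that hyperplanes with a common point have linearly independent normals in $V$. This excludes only countably many hyperplanes of values of $s$. Distinct classes now give distinct $\Gamma$-orbits of open cells of the arrangement.

Every cell is bounded. Choose a linear function on $V$ that is nonconstant on every line of the arrangement. Each cell has a unique lowest vertex with respect to this function. Exactly $r$ hyperplanes meet at each vertex, so each vertex is the lowest one of exactly one cell. It remains to count orbits of vertices.

Let the columns of the $m\times r$ matrix $G$ be a basis of $\Gamma$, and let $G_I$ be its submatrix on a set $I$ of $r$ rows. The vertices cut out by the coordinates in $I$ form $|\det G_I|$ orbits. The Cauchy-Schwarz inequality and the Cauchy-Binet formula give
$$\sum_I|\det G_I|\le\binom mr^{1/2}\det(G^{\mathsf T}G)^{1/2}=\binom mr^{1/2}H(V).\qquad\square$$

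*Proof (Theorem 5).* To each node assign the vector in $(-1,1]^m$ of its phases on the $m$ points. Number the units $1,\dots,k$ in topological order, with the output node last. Let $V_j$ be the real span of the phase vectors of the input nodes and of the first $j$ units. We first show that $V_j$ is rational and that
$$H(V_j)\le m^{(\dim V_j)/2}. \tag{5}$$

For $j=0$ this holds because $V_0$ is spanned by vectors in $\{0,1\}^m$. The phase vector of unit $j$ has the form
$$\varphi_j=u_j+2z_j,\qquad u_j\in V_{j-1},\qquad z_j=\lfloor(\mathbf 1-u_j)/2\rfloor\in\mathbb Z^m ,$$
where $\mathbf 1$ is the all-ones vector. Thus $V_j=V_{j-1}+\mathbb Rz_j$ is rational. The vector $z_j$ may be very long, but its distance from $V_{j-1}$ is at most half the length of $\varphi_j$, hence at most $\sqrt m/2$. If $z_j\notin V_{j-1}$, adjoining it to a basis of $V_{j-1}\cap\mathbb Z^m$ shows that $H(V_j)\le\sqrt m\,H(V_{j-1})$. This proves (5).

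The space $V_j$ is determined by $V_{j-1}$ and the class of $z_j$ modulo $V_{j-1}\cap\mathbb Z^m$. By Lemma 6 and (5), each $V_{j-1}$ has at most $m^{\dim V_{j-1}}\le m^{n+k}$ possible successors. Since $V_0$ is fixed, there are at most $m^{(k-1)(n+k)}$ possibilities for $V=V_{k-1}$.

Fix $V$ and put $r=\dim V$. If $r=0$, only one dichotomy occurs. Otherwise, the output node labels the $i$-th point with 1 exactly when $\cos(\pi u_i)\ge0$, where $u$ is a vector in $V$ that depends on the weights. This condition is equivalent to
$$\lfloor u_i/2+1/4\rfloor+\lfloor-u_i/2+1/4\rfloor\ge0 . \tag{6}$$
Consider $\tilde V=\{(v,-v):v\in V\}\subseteq\mathbb R^{2m}$, which has height $2^{r/2}H(V)$. The left sides of (6) depend only on the class of $\lfloor(u/2,-u/2)+\mathbf 1/4\rfloor$ modulo $\tilde V\cap\mathbb Z^{2m}$. By Lemma 6 and (5), the number of dichotomies for this $V$ is at most
$$2^{r/2}m^{r/2}(2em/r)^{r/2}\le(4m/\sqrt r)^r .$$
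For $k=1$ we have $r\le n$. The last expression increases with $r$ for $r\le m$, which gives (a). In general it is at most $(4m)^{n+k}$, which gives (b). □

**Corollary 7.** *A product network with $n$ inputs and $k$ units has VC dimension at most $2P\log(8P)$, where $P=k(n+k)$. The largest VC dimension of a product network with at most $W$ weights is $\Theta(W^2\log W)$, whether the depth is limited to three or unrestricted.*

*Proof.* A shattered set of size $m$ satisfies $m\le P\log(4m)$, and this fails for $m\ge2P\log(8P)$. After unused inputs are removed, we have $n,k\le W$. The lower bound is Corollary 4. □

## 5 Tight Bounds for Single Units and for One Hidden Layer

For one unit, the bounds of the last two sections agree up to a linear term.

**Theorem 8.** *A product unit with $n$ inputs has VC dimension*
$$\tfrac n2\log n+n\log\log n+O(n),$$
*both on $\{-1,1\}^n$ and on $(\mathbb R\setminus\{0\})^n$. More precisely, there is a constant $C$ such that the following hold as $n\to\infty$.*

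*(a) If $m\le\mu(n)-Cn$, then $m$ independent uniformly random Boolean patterns are shattered with probability $1-o(1)$.*

*(b) If $m\ge\mu(n)+3n$, then on any $m$ points the unit induces at most a fraction $2^{-n}$ of all dichotomies.*

*Proof.* Part (a) follows from Lemma 2 with $\alpha=1/2$. For (b), let $m_0=\mu(n)+3n$. For large $n$ we have $m_0\le n\log n$, so
$$n\log(4m_0/\sqrt n)\le\mu(n)+2n=m_0-n .$$
The function $m-n\log m$ increases for $m\ge m_0$. Hence $(4m/\sqrt n)^n\le2^{m-n}$ for all such $m$, and Theorem 5(a) applies. □

Thus the probability that $m$ randomly labeled random patterns can be stored drops from nearly 1 to nearly 0 within a window of width $O(n)$ around $\mu(n)$. Large weights are not needed, since on Boolean inputs all weights can be reduced modulo 2.

For comparison we record the exact value under the integer convention. The value $n$ in [21, Theorem 5] is correct for positive inputs. With negative inputs, the parities of the exponents double it.

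**Proposition 9.** *Suppose that exponents on negative inputs must be integers. Then a product unit on $(\mathbb R\setminus\{0\})^n$ has pseudo dimension $2n$.*

*Proof.* For each $i$, take the two points whose $i$-th coordinate is $-1$ or $2$ and whose other coordinates are $1$. With threshold 1, their labels indicate whether $w_i$ is even and whether $w_i\ge0$. The choices $w_i\in\{-2,-1,0,1\}$ shatter these $2n$ points.

Conversely, suppose that points $x_j$ with thresholds $\tau_j$ are shattered, and let $b_j\in\mathbb F_2^n$ be their vectors of phases. The sign of the output at $x_j$ is determined by an $\mathbb F_2$-linear function of $b_j$. Select at most $n$ points whose vectors span all the $b_j$. Give a selected point the label 1 if $\tau_j\ge0$, and the label 0 otherwise. These labels force the sign of the output at the selected points, and therefore at all points.

The label of each other point is then constant, or is given by a closed halfspace in $w\in\mathbb R^n$. At most $n$ such halfspaces can produce all label combinations. So at most $2n$ points are shattered. □

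We turn to the architecture of Durbin and Rumelhart, in which one layer of product units feeds a linear output unit.

**Theorem 10.** *On $\{-1,1\}^n$, a network with one hidden layer of $k$ product units and a linear output unit has VC dimension $\Theta(nk\log n)$ as $n\to\infty$, uniformly for $1\le k\le2^{n/2}$.*

*Proof.* For each exponent $w$, regard $\cos(\pi w)$ and $\sin(\pi w)$ as free parameters. On a fixed Boolean input, the output is then a polynomial of degree at most $D=n+1$ in $P=2nk+k+1$ parameters. The signs of such a family have VC dimension at most $2P\log(12D)$ [1, Theorem 8.3]. This is the upper bound.

For the lower bound, let $K=2^r$ be the largest power of two not exceeding $k$. By Lemma 2 there is a $\frac18$-shattered set $B\subseteq\{0,1\}^{n-r}$ of size $\Omega(n\log n)$. We use the $M=K|B|$ inputs $(b,y)\in B\times\{0,1\}^r$, and $K$ hidden units indexed by $u\in\{0,1\}^r$.

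Let $\sigma\in\{-1,1\}^M$ have coordinates $\sigma(b,u)$. By (1), we can choose the first $n-r$ exponents of unit $u$ so that the resulting cosine $g(b,u)$ satisfies
$$|g(b,u)-\sigma(b,u)|\le1-\cos(\pi/8)<1/8\qquad(b\in B).$$
Let the last $r$ exponents of this unit be the bits of $u$. With output weights $K^{-1/2}$, the network computes
$$(Tg)(b,y)=K^{-1/2}\sum_u(-1)^{u\cdot y}g(b,u).$$
The map $T$ is orthogonal on $\mathbb R^M$, so $\|Tg-T\sigma\|_1\le M/8$. If $s\in\{-1,1\}^M$ is the induced dichotomy, then $\langle s,Tg\rangle=\|Tg\|_1$, and hence
$$\langle s,T\sigma\rangle\ge\|T\sigma\|_1-M/4 . \tag{7}$$

Choose $\sigma$ uniformly at random. Each coordinate of $T\sigma$ has second moment 1 and fourth moment at most 3, so $\mathbf E\|T\sigma\|_1\ge M/\sqrt3$. Since always $\|T\sigma\|_1\le M$, we have $\|T\sigma\|_1\ge M/2$ with probability at least $1/7$. In that case (7) gives $\langle s,T\sigma\rangle\ge M/4$.

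For any fixed $s$, Hoeffding's inequality bounds the probability of this last event by $e^{-M/32}$. The network therefore induces at least $e^{M/32}/7$ dichotomies on the $M$ points. By Sauer's lemma [1], a class of VC dimension $d$ with $1\le d\le M$ induces at most $(eM/d)^d$ of them. Thus $d=\Omega(M)=\Omega(nk\log n)$. □

## 6 Optimal Networks for Boolean Functions

The narrow layer in Theorem 1 can replace the entire wiring of a threshold circuit. In this section a bit $\beta$ is represented by $(-1)^\beta$, and networks have an additional constant input $x_0=-1$.

**Theorem 11.** *Every threshold circuit with $n$ Boolean inputs, $k$ gates and depth $L$, with any number of wires and arbitrary weights, is computed by a product network with at most $n+8k+1$ weights and depth at most $4L$.*

*Proof.* Arrange the gates in $L\le k$ layers. Assign positive numbers $\omega_j$ to $x_0$, to the inputs and to the gates. Choose them linearly independent over $\mathbb Q$ and with sum less than 1. Writing $g$ also for the $\pm1$ value of a gate, define
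$$y_1=\prod_{j=0}^nx_j^{\omega_j},\qquad y_{l+1}=y_l\prod_{g\text{ in layer }l}g^{\omega_g}.$$
The phase of $y_l$ is $\sum_j\omega_j\beta_j$, where the $\beta_j$ are the constant 1 and all bits available before layer $l$.

A gate $g$ in layer $l$ outputs the bit 1 exactly when some linear form $A$ in these $\beta_j$ is positive. After shifting its threshold and scaling, we may assume that $0<|A|<1$ on all Boolean arguments. By Kronecker's theorem, the real multiples of the vector $(\omega_j)$ are dense modulo 2. So there is a real $v_g$ for which the phase $\psi$ of $z=y_l^{v_g}$ always lies in $(-1,1)$ and has the sign of $-A$. Put
$$z'=zx_0,\qquad g=(z')^{1/2}z^{-1/2}x_0^{1/2}.$$
The phase of $z'$ is $\psi+1$ if $\psi<0$, and $\psi-1$ if $\psi>0$. Hence $g=-1$ if $A>0$ and $g=1$ if $A<0$, as required.

The unit $y_1$ uses $n+1$ weights. Each gate adds at most seven, and each later $y_l$ adds one more. Each layer of the circuit adds at most four to the depth. □

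**Corollary 12.** *Every Boolean function of $n$ variables is computed by a product network with $O(\sqrt{2^n/n})$ weights. Almost all Boolean functions require at least $(1-o(1))\sqrt{2^n/n}$ weights.*

*Proof.* Lupanov [16] proved that every Boolean function of $n$ variables has a threshold circuit with $O(\sqrt{2^n/n})$ gates. Theorem 11 then gives the first assertion.

A network with at most $W$ weights has at most $W$ units. By Theorem 5(b) with $m=2^n$, such networks compute at most $W\,2^{(n+2)W(n+1+W)}$ functions. For fixed $\varepsilon>0$ and $W\le(1-\varepsilon)\sqrt{2^n/n}$, this is $o(2^{2^n})$. □

## 7 Conclusions

For product networks with signed inputs and unrestricted real exponents, the largest VC dimension has order $W^2\log W$, and two hidden layers suffice to reach it. Learning such networks can therefore require far more examples than their number of weights suggests. On the shattered set, the network of Theorem 1 outputs exactly $\pm1$. The lower bound thus holds also for the fat-shattering dimension at every margin up to 1.

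A single unit stores about $\frac12\log n$ random labels per weight. The proof gives no efficient way to find the weights. We do not know whether a polynomial-time algorithm can store more than a constant number of random labels per weight.

For positive inputs all phases vanish, and our upper bound method says nothing about the magnitudes that linear units add up. The gap between the known lower bounds and $O(W^2k^2)$ in that setting is not closed here, even for one hidden layer. The recent disproof of the real $\tau$-conjecture [8] shows that cancellations among real monomials can be stronger than was expected, and a tight analysis of deeper networks will have to account for them.
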